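# Barrier Control with Prescribed Performance of Unknown Higher-order Nonlinear Multi-agent Systems: An Exact P-Matrix Criterion and Critical Input Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when barrier feedback, the basic mechanism of prescribed performance control, synchronizes higher-order nonlinear agents with $p$ inputs and unknown input matrices $G_i$. The agents follow a bounded leader over a fixed rooted digraph and measure only their local synchronization errors and the derivatives of these. The deciding object is $M=((L+B)\otimes\mathbb I_p)\,\mathrm{diag}(G_i)$. If, on bounded sets of states, $M$ is uniformly continuous and uniformly a P-matrix, then every barrier protocol enforces the prescribed bounds with bounded inputs. For constant $G_i$, this condition is also necessary for success to survive small changes of the $G_i$. For $p\ge2$, two thresholds follow for the angle $\alpha$ by which the input matrices may turn a command. Componentwise funnels work on all rooted digraphs if and only if $\sin\alpha\le1/\sqrt p$. Euclidean funnels have a critical angle between $\arccos r$ and $2\arccos r$, where $r$ is the spectral radius of the normalized adjacency matrix. Beyond either threshold, constant symmetric positive definite input matrices can make the input blow up in finite time.

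## I. Introduction

Teams of vehicles and robots are often required to follow a leader that only a few members can see, and to do so within error bounds fixed in advance. Prescribed performance control (Bechlioulis & Rovithakis, 2008) and funnel control (Ilchmann, Ryan & Sangwin, 2002) meet such bounds by a common device. Each error is confined to a funnel, and the feedback grows without limit as the error approaches the wall. We call this barrier feedback.

Hashim, El-Ferik and Lewis (2019) combined this device with the neuro-adaptive design of Zhang and Lewis (2012) for higher-order agents on a digraph. They assume known constant input matrices. After these are inverted, a Kronecker product reduces several inputs to one. They leave general nonlinear input functions for future work. An unknown matrix cannot be inverted, and it then interacts with the graph.

Several related cases are understood. Bechlioulis and Rovithakis (2017) treated single-input agents on digraphs without neural networks. Lee, Trenn and Shim (2022) treated first-order agents with unit gain on undirected graphs. Peng and Huang (2026) obtained asymptotic regulation on digraphs with scalar gains of known sign. Katsoukis and Rovithakis (2022) and Huang and Song (2023) handled multi-input agents by recursive designs that use each agent's own state.

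For a single plant, the usual hypothesis is that the input matrix has a definite symmetric part (Theodorakopoulos & Rovithakis, 2016). For linear plants this is the high-gain property of Berger, Ilchmann and Ryan (2021). The hypothesis has been relaxed by requiring definiteness only after multiplication by an auxiliary matrix (Zhou, Huang & Song, 2022). To my knowledge, no necessary and sufficient condition was available when several funnels act together.

This paper gives one. Barrier feedback works robustly exactly when the gain matrix of the network is a P-matrix. With one funnel per coordinate, this means that all principal minors are positive. The criterion is not a stability condition. Section V gives a network that no uniform linear gain stabilizes, on which every componentwise barrier protocol succeeds. It also gives a network that every positive linear gain stabilizes, on which all these protocols fail.

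The criterion shows further that the shape of the funnel matters. Componentwise funnels tolerate input matrices that turn a command by $\arcsin(1/\sqrt p)$ on every rooted digraph, and this angle is optimal. Euclidean funnels tolerate only $\pi/(2N)$ on a bidirectional string of $N$ agents. The negative results concern barrier protocols, not arbitrary dynamic controllers.

The proof views barrier feedback as a soft oblique reflection. Positive weights attached to the faces of an orthant come from the theory of completely-S reflection matrices (Reiman & Williams, 1988; Bernard & El Kharroubi, 1991). Singular oblique repulsion in a quadrant was studied by Lépingle (2015). Summing the errors near a wall and enlarging the index set appears, with unit weights, in Lee et al. (2022). Here the weights move with the state, and are interpolated against accumulated control effort. One step of Theorem 3 uses the sign selection argument of Bang (1951).

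Section II collects matrix and graph facts, and Section III states the problem. Section IV proves the criterion and the two thresholds. Section V works out examples, and Section VI concludes.

## II. Preliminaries

### A. Mathematical notation and P-matrices

The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|_\infty$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are entrywise. The angle of an invertible matrix (Gustafson, 1968) is
$$\angle G=\max_{u\ne0}\angle(u,Gu).$$
Thus $\angle G<\pi/2$ exactly when $G+G^\top$ is positive definite. If $G$ is symmetric positive definite with condition number $\kappa$, the Kantorovich inequality gives
$$\sin\angle G=\frac{\kappa-1}{\kappa+1}.\tag{1}$$

Let the coordinates of a vector $u$ be partitioned into $m$ groups $u_k$, called *channels*. A matrix $M$ has corresponding blocks $M_{kl}$.

**Definition 1.** $M$ *reverses* $u\ne0$ if $u_k^\top(Mu)_k\le0$ for all $k$. It does so *strictly* if the inequality is strict whenever $u_k\neq0$. $M$ is a *P-matrix* if it reverses no vector.

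For scalar channels, this is equivalent to positivity of all principal minors (Fiedler & Pták, 1962). For the partitioned notion see Facchinei and Pang (2003). P-matrices form an open set, which is preserved when block rows are multiplied by positive scalars.

Given a nonempty set $J$ of channels and unit vectors $\nu_k$, $k\in J$, the associated *face matrix* is
$$S=[\nu_k^\top M_{kl}\nu_l]_{k,l\in J}.$$
The next lemma adapts standard facts on semimonotone matrices (Cottle, Pang & Stone, 1992).

**Lemma 1.**

(i) Let $\mathcal K$ be a compact set of P-matrices. There are $\theta,\gamma>0$ such that every face matrix $S$ of a member of $\mathcal K$ admits $c\in[\theta,1]^J$ with $c^\top S\ge2\gamma\mathbf 1^\top$.

(ii) If $M$ strictly reverses a vector, then some face matrix $S$ of $M$ admits $c>0$ with $c^\top S<0$.

**Proof:** (i) By compactness there is $\mu>0$ such that $\max_ku_k^\top(Mu)_k\ge\mu$ whenever $M\in\mathcal K$ and $\sum_k|u_k|=1$. For a probability vector $a$ on $J$, take $u_k=a_k\nu_k$ on $J$ and $u_k=0$ elsewhere. This gives $\max_k(Sa)_k\ge\mu$. By the minimax theorem, some probability vector $c'$ satisfies $c'^\top S\ge\mu\mathbf 1^\top$. The entries of $S$ are uniformly bounded, so $c=c'/2+\theta\mathbf 1$ works with $\gamma=\mu/8$ and a small uniform $\theta$.

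(ii) A strictly reversed vector gives a face matrix $S$ and a vector $a>0$ with $Sa<0$. Choose such a pair with $|J|$ minimal. Suppose that $Sb\ge0$ for a probability vector $b$. Increase $s$ from zero until $a-sb$ acquires a zero entry. Then $S(a-sb)<0$, so $a-sb\ne0$, and its support gives a smaller example. Hence $\min_k(Sb)_k<0$ for every probability vector $b$. The minimax theorem gives $c\ge0$ with $c^\top S<0$, and a small perturbation makes $c$ positive. ∎

### B. Basic graph theory

There are $N$ agents. The weight $a_{ij}\ge0$ is positive when agent $i$ senses agent $j$, and $a_{ii}=0$. The weight $b_i\ge0$ is positive when agent $i$ senses the leader. The graph is *rooted*, meaning that a directed path leads from the leader to every agent.

Put $A=[a_{ij}]$, $d_i=\sum_ja_{ij}$, $D=\mathrm{diag}(d_i)$, $B=\mathrm{diag}(b_i)$ and $L=D-A$. Write
$$H=L+B=(D+B)(\mathbb I_N-W),\qquad W=(D+B)^{-1}A,$$
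and let $r$ be the spectral radius of $W$. We use the following consequences of Perron–Frobenius theory (Horn & Johnson, 2013).

- We have $r<1$ and $H^{-1}\ge0$. All principal submatrices of $H$ are invertible.
- For every $r'>r$, the vector $v=(r'\mathbb I_N-W)^{-1}\mathbf 1$ is positive and satisfies $Wv\le r'v$.
- We have $r>0$ exactly when the graph of the agents has a directed cycle. In that case, for some strongly connected component $\mathcal I$, the matrix $W_{\mathcal{II}}$ has positive left and right eigenvectors with eigenvalue $r$.

## III. Problem Formulation in Prescribed Performance

Agent $i$ has order $n\ge1$ and dynamics
$$x_i^{(n)}=f_i(t,X)+G_i(t,X)u_i,\qquad x_i,u_i\in\mathbb R^p,\tag{2}$$
where $X$ collects $x_j,\dots,x_j^{(n-1)}$ for all agents $j$. The functions $f_i$ and $G_i$, the graph and the leader trajectory $x_0$ are unknown. Agent $i$ measures only
$$e_i=\sum_ja_{ij}(x_i-x_j)+b_i(x_i-x_0)\tag{3}$$
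and its first $n-1$ derivatives. Since $H^{-1}\ge0$, bounds on these errors give the tracking bound $|x_i-x_0|\le(H^{-1}\mathbf 1)_i\max_j|e_j|$.

**Assumption 1.** The leader is $C^n$, and $x_0,\dots,x_0^{(n)}$ are bounded. Each $f_i$ is measurable in $t$ and continuous in $X$. On every set $[0,\infty)\times K$ with $K$ compact, $f_i$ and $G_i$ are bounded and $G_i$ is uniformly continuous.

### A. Prescribed performance

Each agent partitions its $p$ coordinates into channels. *Componentwise funnels* use $p$ scalar channels per agent, as in Hashim et al. (2019). *Euclidean funnels* use one channel per agent. The subscripts $k,l$ will refer to channels.

Channel $k$ has a positive performance function $\rho_k\in C^n$. We assume that $\rho_k$, $1/\rho_k$ and the first $n$ derivatives of $\rho_k$ are bounded. The goal is $|e_k(t)|<\rho_k(t)$ for all $t\ge0$. For constants $\lambda_k>0$, define the metric errors
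$$\xi_k^\ell=\Big(1+\frac1{\lambda_k}\frac d{dt}\Big)^\ell\frac{e_k}{\rho_k},\qquad 0\le\ell\le n-1,\qquad \xi_k=\xi_k^{n-1}.\tag{4}$$

An initial state is *admissible* if $|\xi_k^\ell(0)|<1$ for all $k,\ell$. If $|e_k(0)|<\rho_k(0)$, an agent can ensure this from its own measurements by choosing $\lambda_k$ large.

For $\ell<n-1$ we have $\dot\xi_k^\ell=\lambda_k(\xi_k^{\ell+1}-\xi_k^\ell)$. Hence
$$|\xi_k^\ell(t)|\le\max\Big\{|\xi_k^\ell(0)|,\ \max_{0\le s\le t}|\xi_k^{\ell+1}(s)|\Big\}.\tag{5}$$
Because $H$ is invertible, the $\xi_k^\ell$ are affine coordinates for $X$ at each time. By (5), as long as all $|\xi_k|<1$, a solution with admissible initial state satisfies $|e_k|<\rho_k$ and stays in a fixed compact set.

Differentiating (4) gives
$$\dot\xi=\Delta+R(t)M(t,X)u,\qquad M=(H\otimes\mathbb I_p)\,\mathrm{diag}(G_i).\tag{6}$$
Here $R(t)$ multiplies channel $k$ by $R_k=\lambda_k^{1-n}/\rho_k$. The term $\Delta$ contains the $f_i$, the leader and the lower derivatives of $e$. It is bounded on that compact set, uniformly in time.

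**Definition 2.** A *barrier protocol* is a feedback $u_k=\beta_k(t,\xi_k)$, defined for $|\xi_k|<1$, measurable in $t$ and continuous in $\xi_k$, with the following properties uniformly in $t$.

- **(B1)** For each $\epsilon>0$, $\beta_k$ is bounded on $|\xi_k|\le1-\epsilon$.
- **(B2)** For each $\bar a>0$ there is $\epsilon>0$ such that $|\xi_k|\ge1-\epsilon$ implies $\beta_k=-a\,\xi_k/|\xi_k|$ with $a\ge\bar a$.

Examples are the funnel law $-\xi_k/(1-|\xi_k|^2)$ and, for scalar channels, any negative multiple of the transformed error $\frac12\ln\frac{1+\xi_k}{1-\xi_k}$. Solutions are understood in the sense of Carathéodory.

**Definition 3.** A protocol *succeeds* if every maximal solution with admissible initial state is global and satisfies $\sup_t|\xi_k(t)|<1$ for all $k$. It *fails* if, from a nonempty open set of admissible initial states, every maximal solution has finite lifetime and unbounded input.

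Success implies the prescribed performance, with bounded $X$ and $u$.

## IV. Distributed Barrier Control in Prescribed Performance

### A. The exact criterion

**Theorem 1.** Consider (2) on a rooted graph under Assumption 1, with any choice of channels.

(a) Suppose that, for every compact $K$, the closure of $\{M(t,X):t\ge0,\ X\in K\}$ consists of P-matrices. Then every barrier protocol succeeds.

(b) Suppose that the $G_i$ are constant and $M$ strictly reverses some vector. Then every barrier protocol fails.

(c) Fix the graph, the $f_i$, the leader and a barrier protocol, and let the $G_i$ be constant. The protocol succeeds for all constant input matrices in some neighbourhood of $(G_1,\dots,G_N)$ if and only if $M$ is a P-matrix.

Part (a) rests on the following lemma. For a set $J$ of channels, write $U_J=\sum_{k\in J}|u_k|$.

**Lemma 2.** Let $\xi$ be locally absolutely continuous on $[0,T)$, $T\le\infty$, with all $|\xi_k|<1$. Suppose that
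$$\dot\xi=\Delta(t)+\tilde M(t)u,\qquad u_k=\beta_k(t,\xi_k),$$
where the $\beta_k$ form a barrier protocol, $\Delta$ is bounded, and $\tilde M(t)$ stays in a compact set of P-matrices. Suppose also that $\tilde M$ is uniformly continuous as a function of
$$\tau(t)=\int_0^t\Big(1+\sum_k|u_k|\Big)ds.$$
Then $\sup_t|\xi_k(t)|<1$ for all $k$.

**Proof:** Put $z_k=1-|\xi_k|$, and put $\nu_k=\xi_k/|\xi_k|$ when $\xi_k\ne0$. By (B2), fix $\epsilon_0\le1/2$ such that $u_k=-|u_k|\nu_k$ whenever $z_k\le\epsilon_0$. Take $\theta,\gamma$ from Lemma 1(i). Let $S_J(t)$ be the face matrix of $\tilde M(t)$ for the vectors $\nu_k(t)$, $k\in J$, when these are defined.

*Step 1: moving weights.* Fix a nonempty set $J$. Since $|\dot\xi|\le C\dot\tau$, the vector $\xi$ is a Lipschitz function of $\tau$. Hence there is $h>0$ with the following property. If $|\xi_k(t)|\ge1/2$ on $J$ and $|\tau(t)-\tau(t')|\le2h$, then $S_J(t')$ is defined and its entries are within $\gamma/m$ of those of $S_J(t)$.

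At the time when $\tau=jh$, choose $c^j\in[\theta,1]^J$ for $S_J$ by Lemma 1(i). If $S_J$ is undefined at that time, take $c^j=\mathbf 1$. Put $c^{-1}=c^0$. While $\tau$ runs through $[jh,(j+1)h]$, let $c(t)$ move from $c^{j-1}$ to $c^j$, linearly in $\tau$. Then
$$c(t)\in[\theta,1]^J,\qquad|\dot c_k|\le\dot\tau/h.$$
Both sampling times lie within $2h$ of the present in the variable $\tau$. Therefore
$$c(t)^\top S_J(t)\ge\gamma\mathbf 1^\top\quad\text{whenever }|\xi_k(t)|\ge1/2\text{ on }J.\tag{7}$$

*Step 2: a weighted distance to the walls.* Define $Z_J=\sum_{k\in J}c_kz_k$. Consider times at which $Z_J\le\theta\min\{\epsilon_0,\gamma h/2\}$. At such times $\sum_{k\in J}z_k\le\min\{\epsilon_0,\gamma h/2\}$, and for $k\in J$,
$$\dot z_k=\sum_{l\in J}(S_J)_{kl}|u_l|-\nu_k^\top\Big(\Delta_k+\sum_{l\notin J}\tilde M_{kl}u_l\Big).\tag{8}$$
The motion of the weights contributes at most
$$\Big|\sum_{k\in J}\dot c_kz_k\Big|\le\frac\gamma2\dot\tau=\frac\gamma2(1+U_J+U_{J^c}).$$
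With (7), this gives a constant $C$ such that, at almost all of these times,
$$\dot Z_J\ge\frac\gamma2U_J-C(1+U_{J^c}).\tag{9}$$

*Step 3: induction on the number of channels near a wall.* We show, for $j=m+1,m,\dots,1$, that there is $\delta_j>0$ such that at no time do $j$ channels satisfy $z_k<\delta_j$. For $j=m+1$ this is trivial.

Assume the claim for $j+1$, and let $|J|=j$. If $Z_J<\theta\delta_{j+1}$, then $z_k<\delta_{j+1}$ for all $k\in J$. By the induction hypothesis, $z_l\ge\delta_{j+1}$ for all $l\notin J$. So (B1) bounds $U_{J^c}$ by a constant.

On $J$ we have $z_k\le Z_J/\theta$. By (B2), $U_J$ therefore exceeds any given number once $Z_J$ is small enough. Thus (9) gives $\epsilon_J\in(0,Z_J(0)]$ such that $\dot Z_J\ge0$ at almost all times with $Z_J<\epsilon_J$.

It follows that $Z_J\ge\epsilon_J$ on $[0,T)$, and so $\max_{k\in J}z_k\ge\epsilon_J/m$. The claim for $j$ holds with $\delta_j=\min_{|J|=j}\epsilon_J/m$. The case $j=1$ is the lemma. ∎

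**Proof of Theorem 1:** (a) Take a maximal solution on $[0,T)$ with admissible initial state. By Section III, $X$ stays in a compact set and $\Delta$ is bounded. The matrix $\tilde M=RM$ stays in a compact set of P-matrices.

By (2), both $t$ and $X$ are Lipschitz functions of $\tau$. Assumption 1 then makes $\tilde M$ uniformly continuous in $\tau$. Lemma 2 gives $\sup_t|\xi_k|<1$, and (B1) bounds $u$. If $T$ were finite, $X$ would have a limit inside the domain of the feedback and the solution could be continued. Hence $T=\infty$.

(b) Take $J$, unit vectors $\nu_k^*$ and weights $c$ from Lemma 1(ii). Let $\xi^*$ equal $\nu_k^*$ on $J$ and zero elsewhere. Put
$$\mathcal U=\{\xi:\ |\xi-\xi^*|<\eta,\ \text{all }|\xi_k|<1\},\qquad Z=\sum_{k\in J}c_kR_k(t)^{-1}(1-|\xi_k|).$$

There is $\gamma>0$ such that, for all small $\eta$, the following hold on $\mathcal U$. The face matrix of $M$ for $\nu_k=\xi_k/|\xi_k|$ satisfies $c^\top S\le-2\gamma\mathbf 1^\top$. Also $u_k=-|u_k|\nu_k$ on $J$, and $U_{J^c}$ is bounded.

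The functions $R_k^{-1}$ and their derivatives are bounded. Computing as in (8), we obtain
$$\dot Z\le-2\gamma U_J+C,\qquad|\dot\xi|\le C(1+U_J),$$
where $C$ depends neither on $\eta$ nor on the admissible initial state. By (B2), decrease $\eta$ until $\gamma U_J\ge C+\gamma$ on $\mathcal U$. Then $\dot Z\le-\gamma(1+U_J)$.

Since $Z>0$, as long as $\xi$ remains in $\mathcal U$ we have
$$t\le Z(0)/\gamma,\qquad|\xi(t)-\xi(0)|\le CZ(0)/\gamma.$$
If $\xi(0)$ is close enough to $\xi^*$, then $Z(0)$ is small and the second bound prevents the solution from leaving $\mathcal U$. The first bound then makes its lifetime finite. Its input is unbounded, since otherwise (B2) would keep $\xi$ away from the walls and the solution could be continued. These initial states form a nonempty open set, because the $\xi_k^\ell$ are coordinates for $X$.

(c) If $M$ is a P-matrix, so are all nearby matrices, and (a) applies.

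Otherwise, $M$ reverses some $u$. Put $w_i=G_iu_i$ and $\mathcal I=\{i:u_i\ne0\}$. For $\epsilon>0$, define
$$w'_{\mathcal I}=w_{\mathcal I}-\epsilon\,(H_{\mathcal{II}}^{-1}\otimes\mathbb I_p)u_{\mathcal I},\qquad w_i'=0\quad(i\notin\mathcal I).\tag{10}$$
In every channel,
$$u_k^\top\big((H\otimes\mathbb I_p)w'\big)_k=u_k^\top\big((H\otimes\mathbb I_p)w\big)_k-\epsilon|u_k|^2.\tag{11}$$
For $i\in\mathcal I$, replace $G_i$ by $G_i+(w_i'-w_i)u_i^\top/|u_i|^2$. This is a change of order $\epsilon$, after which the gain matrix strictly reverses $u$. By (b), the protocol fails. ∎

**Remark 1.** For $N=1$, Theorem 1 concerns a single multivariable plant, and $M$ is a positive multiple of its input matrix. Parts (a) and (b) use no property of $H$ except invertibility, so they also apply to signed weights.

**Remark 2.** A neural term need not remove the obstruction. Take $n=1$, scalar channels, and the law and weight update of Hashim et al. (2019), without the factor that inverts the now unknown input matrix. Suppose the activation functions are bounded and nonnegative, and fix the initial weights.

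Integrating the update writes the network output in channel $k$ as a bounded term plus an integral. The integrand is a positive multiple of that channel's past transformed error, times a nonnegative, exponentially decaying kernel. While $\xi\in\mathcal U$, this integral is bounded for $k\notin J$ and has the sign of $\nu_k$ for $k\in J$. So on $J$ we have $u_k=-a_k\nu_k+O(1)$, with $a_k$ at least as large as the barrier term. The proof of (b), with $a_k$ in place of $|u_k|$, again gives a finite lifetime.

The sufficient condition also extends to the recursive design of Bechlioulis and Rovithakis (2014), in which each agent measures its own state.

**Corollary 1.** Consider agents
$$\dot x_i^\ell=f_i^\ell(t,x_i^1,\dots,x_i^\ell)+G_i^\ell(t,x_i^1,\dots,x_i^\ell)\,x_i^{\ell+1},\qquad1\le\ell\le n,\quad x_i^{n+1}=u_i,$$
with the regularity of Assumption 1, and form $e$ from the $x_i^1$. Using performance functions $\rho^\ell$ and time-invariant $C^1$ barrier laws $\beta^\ell$, set, channel by channel,
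$$\zeta^1=\frac e{\rho^1},\qquad\zeta^{\ell+1}=\frac{x^{\ell+1}-\beta^\ell(\zeta^\ell)}{\rho^{\ell+1}}\quad(\ell<n),\qquad u=\beta^n(\zeta^n).$$
Suppose that $(H\otimes\mathbb I_p)\mathrm{diag}(G_i^1)$ and all $G_i^\ell$ with $\ell\ge2$ satisfy the hypothesis of Theorem 1(a). If all $|\zeta_k^\ell(0)|<1$, then every maximal solution is global and bounded, and $\sup_t|\zeta_k^\ell|<1$.

**Proof:** On the maximal interval, $x^1$ is bounded. Suppose inductively that $x^1,\dots,x^\ell$ are bounded, together with the time derivatives of $x^1,\dots,x^{\ell-1}$ and $\beta^{\ell-1}$.

Substitute $x^{\ell+1}=\beta^\ell+\rho^{\ell+1}\zeta^{\ell+1}$, where the last term is absent for $\ell=n$. The equation for $\zeta^\ell$ takes the form in Lemma 2 with input $\beta^\ell$, and $|\dot x^\ell|\le C\dot\tau$. The lemma keeps $\zeta^\ell$ away from its walls. Hence $x^{\ell+1}$, $\dot x^\ell$, $\dot\zeta^\ell$ and $\frac d{dt}\beta^\ell$ are bounded. Induction and continuation finish the proof. ∎

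### B. Componentwise funnels

From now on $p\ge2$. For $0\le\alpha<\pi/2$, let $\mathcal A(\alpha)$ be the class of systems (2) that satisfy Assumption 1, have $\angle G_i(t,X)\le\alpha$, and have $G_i^{-1}$ bounded on every set $[0,\infty)\times K$ with $K$ compact.

The closures appearing in Theorem 1(a) then involve only invertible $G_i$ with $\angle G_i\le\alpha$. It therefore suffices to test constant matrices. With
$$w_i=G_iu_i,\qquad y_i=\sum_jW_{ij}w_j,$$
we have
$$(Mu)_i=(d_i+b_i)(w_i-y_i).\tag{12}$$

The next lemma shows that counterexamples can always be taken symmetric.

**Lemma 3.** Let $u\ne0$ and $w$ lie in $\mathbb R^{Np}$, and let $u_i$ and $w_i$ be nonzero for the same set $\mathcal I$ of agents. Suppose that $\angle(u_i,w_i)\le\alpha_0<\pi/2$ on $\mathcal I$, and that $u_k^\top((H\otimes\mathbb I_p)w)_k\le0$ in every channel. Then, for every $\alpha>\alpha_0$, there are symmetric positive definite $G_i$ with $\angle G_i\le\alpha$ for which $M$ strictly reverses $u$.

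**Proof:** Define $w'$ by (10), with $\epsilon$ so small that $\vartheta_i=\angle(u_i,w_i')<\min\{\alpha,\pi/2\}$ on $\mathcal I$. For $i\in\mathcal I$, put $\psi=\pi/4-\vartheta_i/2$. In a suitable orthonormal basis, $u_i$ and $w_i'$ point along $(\cos\psi,\sin\psi,0,\dots,0)$ and $(\sin\psi,\cos\psi,0,\dots,0)$. In this basis take
$$G_i=\frac{|w_i'|}{|u_i|}\,\mathrm{diag}(\tan\psi,\cot\psi,1,\dots,1).$$
Then $G_iu_i=w_i'$, and (1) gives $\angle G_i=\vartheta_i$. Take $G_i=\mathbb I_p$ off $\mathcal I$. Strict reversal follows from (11). ∎

**Theorem 2.** Use componentwise funnels, with $p\ge2$ and $0\le\alpha<\pi/2$.

(a) If $r\sqrt{p-1}\,\tan\alpha<1$, every barrier protocol succeeds for every system in $\mathcal A(\alpha)$. This holds on every rooted graph when $\sin\alpha\le1/\sqrt p$.

(b) If $\sin\alpha>1/\sqrt p$, there is a directed ring with unit weights and one agent sensing the leader, and there are constant symmetric positive definite $G_i$ with $\angle G_i\le\alpha$, for which every barrier protocol fails.

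**Proof:** (a) Choose $r'\in(r,1)$ with $r'\sqrt{p-1}\tan\alpha<1$, and $v>0$ with $Wv\le r'v$. Suppose that $M$ reverses $u$. Choose $i$ maximizing $\|w_i\|_\infty/v_i$. Then $w_i\ne0$ and $\|y_i\|_\infty\le r'\|w_i\|_\infty$.

Let $\mathcal Q$ be the set of coordinates $q$ with $u_i^qw_i^q>0$. By (12), reversal means $u_i^qw_i^q\le u_i^qy_i^q$. Therefore
$$|w_i^q|\le|y_i^q|\le r'\|w_i\|_\infty\qquad(q\in\mathcal Q).\tag{13}$$
A coordinate of $w_i$ of largest modulus thus lies outside $\mathcal Q$, and $|\mathcal Q|\le p-1$.

Write $w_i^{\mathcal Q}$ for the restriction of $w_i$ to $\mathcal Q$. The angle bound gives
$$\cos\alpha\,|u_i||w_i|\le u_i^\top w_i\le|u_i||w_i^{\mathcal Q}|,$$
and hence $|w_i^{\mathcal Q^c}|\le\tan\alpha\,|w_i^{\mathcal Q}|$. With (13),
$$\|w_i\|_\infty\le|w_i^{\mathcal Q^c}|\le r'\sqrt{p-1}\,\tan\alpha\,\|w_i\|_\infty,$$
a contradiction. So $M$ is a P-matrix, and Theorem 1(a) applies. The last assertion follows because $r<1$ and because $\sin\alpha\le1/\sqrt p$ means $\sqrt{p-1}\tan\alpha\le1$.

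(b) Let $N$ be a multiple of $p$. Agent $i$ senses agent $i-1$ modulo $N$, and agent 1 also senses the leader. Then $r=2^{-1/N}$. Let $v>0$ satisfy $Wv=rv$.

Write $\langle s\rangle\in\{0,\dots,p-1\}$ for the residue of $s$ modulo $p$, and set $w_i^q=v_ir^{\langle i-q\rangle}$. Then $y_i^q=v_ir^{1+\langle i-1-q\rangle}$, which equals $w_i^q$ unless $q\equiv i$ modulo $p$. Obtain $u_i$ from $w_i$ by setting that one coordinate to zero. Now $u_i^q(w_i^q-y_i^q)=0$ for all $i,q$, and
$$\cot^2\angle(u_i,w_i)=r^2+r^4+\dots+r^{2(p-1)}.$$
As $N\to\infty$, this angle tends to $\arcsin(1/\sqrt p)<\alpha$. For large $N$, Lemma 3 and Theorem 1(b) apply. ∎

### C. Euclidean funnels

Now use one channel per agent. The *critical angle* $\alpha^*$ of a graph is the supremum of those $\alpha<\pi/2$ for which $M$ is a P-matrix whenever all $\angle G_i\le\alpha$.

**Theorem 3.** Use Euclidean funnels on a rooted graph, with $p\ge2$. For $\alpha<\alpha^*$, every barrier protocol succeeds for every system in $\mathcal A(\alpha)$. For $\alpha^*<\alpha<\pi/2$, every barrier protocol fails for some constant symmetric positive definite $G_i$ with $\angle G_i\le\alpha$. Moreover,
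$$\arccos r\ \le\ \alpha^*\ \le\ 2\arctan\sqrt{1-r^2}\ \le\ 2\arccos r.\tag{14}$$
If the graph of the agents is bipartite, then $\alpha^*=\arccos r$.

**Proof:** The first two assertions follow from Theorem 1 and Lemma 3. The last inequality in (14) holds because $\arctan s\le\arcsin s$ on $[0,1]$.

*Lower bound.* Let $r<r'<\cos\alpha$, and take $v>0$ with $Wv\le r'v$. Given $u\ne0$, choose $i$ maximizing $|w_i|/v_i$. Then $|y_i|\le r'|w_i|$, so
$$u_i^\top(w_i-y_i)\ge(\cos\alpha-r')|u_i||w_i|>0.$$
By (12), $M$ is a P-matrix.

This settles the case $r=0$. For $r>0$, let $\mathcal I$ be the component from Section II-B. Let $v>0$ and $v'>0$ be the right and left eigenvectors of $W_{\mathcal{II}}$. In both constructions below, $u_i=w_i=0$ off $\mathcal I$.

*Bipartite graphs.* Choose unit vectors $a,b$ with $a^\top b=r$. On one class of $\mathcal I$ take $w_i=v_ia$ and $u_i=b$. On the other take $w_i=v_ib$ and $u_i=a$. On the first class,
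$$u_i^\top(w_i-y_i)=v_i\,b^\top(a-rb)=0,$$
and the second class is symmetric. Lemma 3 gives $\alpha^*\le\arccos r$.

*General upper bound.* On $\mathcal I$, define
$$\Theta_{ij}=W_{ij}v_j/v_i,\qquad\omega_i=v_i'v_i,\qquad\Omega=\mathrm{diag}(\omega_i),\qquad\Theta^*=\Omega^{-1}\Theta^\top\Omega.$$
Both $\Theta$ and $\Theta^*$ are nonnegative with all row sums equal to $r$. Put $V=\mathbb I-\Theta$ and $V^*=\mathbb I-\Theta^*$. The matrix
$$Q=\Omega VV^*=\Omega V\Omega^{-1}V^\top\Omega$$
is symmetric. Since $V_{ii}=1$, we have $Q_{ii}=\omega_i^2\sum_jV_{ij}^2/\omega_j\ge\omega_i$.

Following Bang (1951), choose $\sigma\in\{-1,1\}^{\mathcal I}$ maximizing $\sigma^\top Q\sigma$. Changing one sign cannot increase this value, so $\sigma_i(Q\sigma)_i\ge Q_{ii}$. Consequently $s=V^*\sigma$ satisfies
$$|s_i|\le1+r,\qquad|(Vs)_i|\ge1\qquad(i\in\mathcal I).\tag{15}$$

Let $\epsilon=\sqrt{(1-r)/(1+r)}$ and $\alpha_0=2\arctan\sqrt{1-r^2}<\pi/2$. Take
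$$w_i=v_i\,(1,\ \epsilon s_i,\ 0,\dots,0),\qquad\text{so that}\qquad w_i-y_i=v_i\,(1-r,\ \epsilon(Vs)_i,\ 0,\dots,0).$$
By (15), the angle between $w_i$ and the first axis is at most
$$\arctan(\epsilon(1+r))=\alpha_0/2.$$
The angle between $w_i-y_i$ and that axis is at least
$$\arctan(\epsilon/(1-r))=\pi/2-\alpha_0/2.$$
Hence $\angle(w_i,w_i-y_i)\ge\pi/2-\alpha_0$. Rotating $w_i$ away from $w_i-y_i$ by at most $\alpha_0$ produces $u_i\neq0$ with $u_i^\top(w_i-y_i)\le0$. Lemma 3 gives $\alpha^*\le\alpha_0$. ∎

**Remark 3.** By (14), Euclidean funnels tolerate every angle below $\pi/2$ exactly when the graph of the agents has no directed cycle.

For an undirected graph, the Rayleigh quotient at $\mathbf 1$ gives $1-r\le\sum_ib_i/\sum_i(d_i+b_i)$. So every connected undirected network with unit weights and one agent sensing the leader has $\alpha^*=O(N^{-1/2})$.

**Remark 4.** The thresholds arise because the unknown matrices act in the step that is coupled through the graph. If agents (2) have order $n\ge2$ and also measure their own states, Corollary 1 applies with $G_i^1=\mathbb I_p$. It then suffices that each $G_i$ separately satisfies the hypothesis of Theorem 1(a).

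## V. Illustrative Results

**Problem 1 (unstable under linear feedback, safe under barrier feedback).** Take a directed ring of eight planar agents with unit weights and all $b_i=1/4$. Let each $G_i$ be the rotation by $\pi/4$. Then $M$ has the eigenvalue
$$\big(\tfrac54-e^{-\mathrm i\pi/4}\big)e^{\mathrm i\pi/4},$$
whose real part is $5/(4\sqrt2)-1<0$.

For $n=1$ and $f_i=0$, the law $u=-ce$ is therefore unstable for every $c>0$. No positive definite matrix $Y$, diagonal or not, makes $YM+M^\top Y$ positive definite. Nevertheless, by Theorem 2, every componentwise barrier protocol succeeds, for every order and all drifts satisfying Assumption 1.

**Problem 2 (stable under linear feedback, blow-up under barrier feedback).** Two planar agents sense each other, and the first senses the leader. Take
$$H=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad G_1=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad G_2=\begin{bmatrix}5&2\\2&1\end{bmatrix}.$$
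For any scalar gains $c_i>0$, the matrix $(H\otimes\mathbb I_2)\mathrm{diag}(c_iG_i)$ is a product of two symmetric positive definite matrices. Its eigenvalues are positive, so $u_i=-c_ie_i$ is stable for $n=1$ and $f_i=0$.

For $u_1=(2,0)$ and $u_2=(0,3)$, however, we find $(Mu)_1^1=-2$ and $(Mu)_2^2=-1$. This is a strict reversal for both componentwise and Euclidean channels. By Theorem 1(b), every barrier protocol of either kind fails. Each agent, in retreating from its own wall, pushes the other toward a different wall.

**Problem 3 (a bidirectional string).** Let $N\ge2$ agents form an undirected path with unit weights, and let the first agent sense the leader. The positive vector $v_i=\sin(i\pi/2N)$ satisfies $Wv=\cos(\pi/2N)\,v$. The graph is bipartite, so Theorem 3 gives
$$\alpha^*=\frac\pi{2N}.$$

By (1), for $N=20$, symmetric positive definite input matrices with condition number at most $1.18$ can already defeat every Euclidean barrier protocol. Componentwise protocols tolerate condition numbers up to $3+2\sqrt2$ in the plane and $2+\sqrt3$ in space, on every rooted graph.

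## VI. Conclusion

Barrier feedback achieves prescribed performance for unknown higher-order agents whenever the gain matrix of the network is uniformly continuous and uniformly a P-matrix on bounded sets of states. For constant input matrices, no weaker condition gives success that is robust to their perturbation. Componentwise funnels tolerate exactly the angle $\arcsin(1/\sqrt p)$ over all rooted digraphs. For Euclidean funnels, the critical angle is determined within a factor of two on every rooted digraph, and exactly on bipartite ones.

The input bounds obtained here depend on the network and on the initial state. Input saturation, input matrices that switch arbitrarily fast, and the best funnel shape are not addressed.
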